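# Decentralized Sum-of-Nonconvex Optimization: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the minimization, over a network, of a strongly convex composite function whose smooth part is an average of nonconvex components. Liu and Low (2024) showed that their algorithm PMGT-KatyushaX solves this problem at an accelerated linear rate. Their proof unrolls two linear systems of consensus errors and then establishes three rates by simultaneous induction. We give a short, self-contained proof that needs none of these steps. Measuring the iterates in a norm adapted to the mixing operator lets the usual proximal inequality pay for their consensus error, and a single potential then contracts in every epoch. The step size, momentum and rate are unchanged. We also identify side conditions, implicit in the original proof, without which its two distance bounds can fail, and we prove versions of these bounds that need no side condition.

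## 1 Introduction

When training data are spread over many machines and no server coordinates them, each machine must work with its own samples and with messages from its neighbors. A convergence proof then has to control both the progress of the network average and the disagreement among the machines. For accelerated stochastic methods, the second task tends to take up most of the analysis.

We consider $m$ agents that jointly solve

$$
\min_{x\in\mathbb R^d}F(x):=f(x)+\psi(x),\qquad f:=\frac1m\sum_{i=1}^m f_i,\qquad f_i:=\frac1n\sum_{j=1}^n f_{i,j}. \tag{1}
$$

Agent $i$ holds $f_i$. The function $f$ is convex and smooth, and $\psi$ is convex, but neither $f_i$ nor $f_{i,j}$ has to be convex. Shift-and-invert PCA is the standard source of such problems (Garber et al. 2016).

Liu and Low (2024) proposed PMGT-KatyushaX for Problem (1). Their main theorem gives a linear rate with square-root dependence on the condition number. Its proof is long for three reasons: (i) the inner consensus errors obey a $2\times2$ linear system, which is unrolled and averaged over a random epoch length; (ii) the outer consensus errors obey a $4\times4$ system driven by all earlier optimization errors; (iii) closing this feedback loop takes an induction on three rates at once.

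We prove the theorem directly. If mixing shrinks the consensus error by a factor $\rho$, we give the squared consensus error the weight $\rho^{-2}$. The Euclidean distance *before* mixing, which the proximal inequality supplies, then dominates the weighted distance *after* mixing. As a result, a decentralized epoch satisfies essentially the single-machine SVRG inequality in the weighted norm. Applying that inequality at one comparison point yields the accelerated rate. The only outside results we use are textbook facts about convex functions and, to count communication rounds, the contraction rate of accelerated gossip.

**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the algorithm and the theorem. Section 5 presents the four lemmas of the proof, and Section 6 concludes. Complete proofs are in the appendix.

## 2 Related Work

The argument draws on two lines of work.

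### 2.1 Decentralized First-Order Methods

**Convex local functions.** Chen and Ozdaglar (2012) viewed the average of local proximal steps as an inexact centralized step. Rogozin, Novitskii, and Gasnikov (2023) gave a related inexact-model analysis in which the number of gossip rounds per step grows with the target accuracy. Ye, Xiong, and Zhang (2020) combined variance reduction, gradient tracking and multi-consensus, and analyzed them through a linear system of errors. DCatalyst (Cao, Chen, and Scutari 2025) accelerates such methods by an outer proximal-point loop. It is a different algorithm, and its finite-sum results assume convex components.

**Nonconvex local functions.** Ye et al. (2023) obtained accelerated full-gradient methods that need only the global objective to be strongly convex. Liu and Low (2024) treated the stochastic finite-sum case, and theirs is the only earlier proof of the theorem that we know of. Table 1 compares it with ours. Lyapunov functions that weight the average and the disagreement differently are well established; see Van Scoy and Lessard (2019) for one used with multiple gossip rounds. Our contribution is to match this weight to the proximal inequality and to carry it through the random epoch and the momentum step.

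### 2.2 Stochastic Sum-of-Nonconvex Optimization

Allen-Zhu (2018) introduced KatyushaX on a single machine. He showed that one SVRG epoch of geometric length, a device taken from Lei et al. (2017), behaves like one long gradient step. Our Lemma 5.3 is a decentralized counterpart of his Theorem 3.1. The smoothness estimates (13) and the first two terms of our potential also follow his analysis, and we prove what we need of them. Reading the epoch length as a sequence of coin flips is familiar from loopless SVRG (Kovalev, Horváth, and Richtárik 2020). Comparing against a convex combination of the optimum and the last iterate is classical in accelerated methods (e.g., Tseng 2008).

| | Liu and Low (2024) | This paper |
|---|---|---|
| Inner consensus errors | $2\times2$ system, unrolled | weighted norm and one tracking inequality |
| Outer consensus errors | $4\times4$ system, unrolled | triangle inequality and the same tracking inequality |
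| Final step | induction on three rates | one contraction |
| Required mixing accuracy | depends on the number of epochs and on $1/\sigma_f$ | depends on neither |

*Table 1: The two analyses of PMGT-KatyushaX. Here $\sigma_f$ is the strong convexity parameter of $f$.*

## 3 Preliminaries

### 3.1 Notations

A bold letter $\mathbf a\in\mathbb R^{m\times d}$ stacks the local vectors $a_1,\dots,a_m$, and $\bar a$ is their average. We use the normalized inner product $\langle\mathbf a,\mathbf c\rangle=\frac1m\sum_i\langle a_i,c_i\rangle$ and its norm $\|\cdot\|$. A vector $u\in\mathbb R^d$ is identified with the stack of $m$ copies of $u$. The *consensus error* is the seminorm $|\mathbf a|:=\|\mathbf a-\bar a\|$, so that

$$
\|\mathbf a-u\|^2=\|\bar a-u\|^2+|\mathbf a|^2 .
$$

The matrix $\nabla\mathbf f(\mathbf x)$ has rows $\nabla f_i(x_i)$. The map $\operatorname{prox}(a):=\arg\min_z\{\psi(z)+\|z-a\|^2/(2\eta)\}$ acts row by row.

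### 3.2 Problem Formulation

The assumptions are those of Liu and Low (2024).

1. The function $f$ is $\sigma_f$-strongly convex and has an $L$-Lipschitz gradient.
2. The function $\psi$ is proper, closed and $\sigma_\psi$-strongly convex. Here $\sigma_f,\sigma_\psi\ge0$ and $\sigma:=\sigma_f+\sigma_\psi>0$.
3. Each $f_{i,j}$ is $(\ell_1,\ell_2)$-smooth with $\ell_2\ge\ell_1>0$: for all $x,y$,
$$
-\tfrac{\ell_2}{2}\|x-y\|^2\le f_{i,j}(x)-f_{i,j}(y)-\langle\nabla f_{i,j}(y),x-y\rangle\le\tfrac{\ell_1}{2}\|x-y\|^2 .
$$
4. The gossip matrix $W$ is symmetric, $0\preceq W\preceq I$, and $\operatorname{null}(I-W)=\operatorname{span}(\mathbf 1)$.

We write $x^*$ for the minimizer of $F$.

Let $\operatorname{Mix}$ denote $M$ rounds of FastMix (Liu and Morse 2011). This is the recursion $\mathbf a^{j+1}=(1+\omega)W\mathbf a^j-\omega\mathbf a^{j-1}$, started from $\mathbf a^{-1}=\mathbf a^0=\mathbf a$, with $\omega=1/(1+\sqrt{1-\lambda_2(W)^2})$. By Proposition 1 of Ye et al. (2023),

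$$
\overline{\operatorname{Mix}(\mathbf a)}=\bar a,\qquad |\operatorname{Mix}(\mathbf a)|\le\rho\,|\mathbf a|, \tag{2}
$$

where $\rho=\sqrt{14}\,\big(1-(1-1/\sqrt2)\sqrt{1-\lambda_2(W)}\big)^M$. The network enters the analysis only through (2).

## 4 PMGT-KatyushaX

### 4.1 The Algorithm

The parameters are a batch size $b$, a step size $\eta$ and a momentum $\tau$. Put

$$
t_0=\lceil n/b\rceil,\qquad p=1/t_0,\qquad h=t_0\eta,\qquad \theta=1+\tau/2 .
$$

**Algorithm 1** (Liu and Low 2024). Set $\mathbf x^0=\mathbf y^0=\mathbf q^0=x^0$ and $\hat{\mathbf s}^0=\nabla f(x^0)$. For $k=0,\dots,K-1$:

1. $\mathbf x^{k+1}=\operatorname{Mix}\big(\tau\mathbf q^k+(1-\tau)\mathbf y^k\big)$.
2. $\hat{\mathbf s}^{k+1}=\operatorname{Mix}\big(\hat{\mathbf s}^k+\nabla\mathbf f(\mathbf x^{k+1})-\nabla\mathbf f(\mathbf x^k)\big)$.
3. Set $\mathbf w^0=\mathbf x^{k+1}$, $\mathbf s^{-1}=\hat{\mathbf s}^{k+1}$ and $\boldsymbol\delta^{-1}=0$. Draw $T$ with $\Pr(T=t)=p(1-p)^t$ for $t\ge0$.
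4. For $t=0,\dots,T$, each agent $i$ draws a batch $B_i^t$ of $b$ uniform indices with replacement, and
$$
\begin{aligned}
\delta_i^t&=\tfrac1b\textstyle\sum_{j\in B_i^t}\big(\nabla f_{i,j}(w_i^t)-\nabla f_{i,j}(w_i^0)\big),\\
\mathbf s^t&=\operatorname{Mix}(\mathbf s^{t-1}+\boldsymbol\delta^t-\boldsymbol\delta^{t-1}),\\
\mathbf w^{t+1}&=\operatorname{Mix}\big(\operatorname{prox}(\mathbf w^t-\eta\mathbf s^t)\big).
\end{aligned}
$$
5. $\mathbf y^{k+1}=\mathbf w^{T+1}$.
6. $\mathbf q^{k+1}=\operatorname{Mix}\Big(\theta^{-1}\big(\mathbf q^k+\tfrac\tau2\mathbf y^{k+1}+\tfrac1{2\tau}(\mathbf y^{k+1}-\mathbf x^{k+1})\big)\Big)$.

All random draws are independent. The original listing uses the estimator $\mathbf v^t=\hat{\mathbf s}^{k+1}+\boldsymbol\delta^t$, which has the same increments as $\boldsymbol\delta^t$. It writes the initial tracker as $\nabla F(x^0)$, which we read as the gradient of the smooth part.

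### 4.2 Main Theorem

**Theorem 4.1.** *Under the assumptions of Section 3.2, let*

$$
0<\eta\le\min\Big\{\frac1{2L},\ \frac18\sqrt{\frac{b}{\ell_1\ell_2t_0}}\Big\},\qquad
\tau=\min\Big\{\frac12,\ \frac{\sqrt{h\sigma}}2\Big\},\qquad
\rho\le\frac{\tau}{8\max\{1,\ \eta\ell_2\sqrt{t_0}\}}. \tag{3}
$$

*Write $\Delta=F(x^0)-F(x^*)$ and $R=\|x^0-x^*\|$. For every $K\ge1$, Algorithm 1 satisfies*

$$
\mathbb E\big[F(\bar y^K)-F(x^*)\big]\le\frac{3\Delta}{(1+\tau/2)^K}, \tag{4}
$$

$$
\mathbb E\|\bar x^K-x^*\|^2\le\frac{12R^2+\frac3\sigma\min\{\Delta,\,4R^2/h\}}{(1+\tau/2)^K},\qquad
\mathbb E\|\bar q^K-x^*\|^2\le\frac{5R^2}{\tau^2(1+\tau/2)^K}. \tag{5}
$$

*In particular, if $\sigma\le L$, then*

$$
\mathbb E\|\bar q^K-x^*\|^2\le\frac{1750\,L\,R^2}{\sigma\tau^4(1+\tau/2)^K}, \tag{6}
$$

*and if also $\min\{\Delta,4R^2/h\}\le32LR^2$, then*

$$
\mathbb E\|\bar x^K-x^*\|^2\le\frac{128\,L\,R^2}{\sigma(1+\tau/2)^K}. \tag{7}
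$$

**Remark 4.2 (The conclusions).** Inequalities (4), (6) and (7) are the three conclusions of Theorem 5.1 of Liu and Low (2024), with the same constants. That theorem does not list the two side conditions. However, its proof of (6) and (7) uses $\Delta\le LR^2/2$, which holds for $\psi=0$ and implies both conditions when $R>0$. Appendix C shows that neither condition can simply be dropped.

For an arbitrary $\psi$, the second condition can be secured by the choice of parameters. It holds when $hL\ge1/8$, and hence for the largest step size in (3) whenever $bt_0\ge\ell_1\ell_2/L^2$. This covers every $b$ if $\ell_1\ell_2\le nL^2$, and all sufficiently large $b$ otherwise.

**Remark 4.3 (The parameters).** The conditions on $\eta$ and $\tau$ are the original ones. The original condition on $\rho$ entails $\rho^{-2}\ge64\tau^{-4}$ and $\rho^{-2}\ge1024\,bKL\ell_1\ell_2/(\sigma_f\sigma^2\tau^4)$. Since $L\ge\sigma_f$ and $64t_0\eta^2\ell_2^2\le b\ell_2/\ell_1$, it implies ours whenever $\sigma\le64\ell_1$, which is automatic if $\sigma_\psi=0$. In every regime, (3) is met with

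$$
M=\mathcal O\Big(\frac{1}{\sqrt{1-\lambda_2(W)}}\log\frac{b\ell_2}{\tau\ell_1}\Big).
$$

This choice does not depend on $K$ and allows $\sigma_f=0$.

The original complexity bounds follow from (4) alone.

**Corollary 4.4.** *Let $\kappa=(L+\sqrt{\ell_1\ell_2})/\sigma$ and $b=\lceil\sqrt n\rceil$, and take the largest $\eta$ in (3). For $0<\epsilon\le\Delta/2$, Algorithm 1 reaches $\mathbb E[F(\bar y^K)-F(x^*)]\le\epsilon$ using, in expectation,*

$$
\mathcal O\Big(\big(n+n^{3/4}\sqrt\kappa\big)\log\frac\Delta\epsilon\Big)
\quad\text{and}\quad
\tilde{\mathcal O}\Big(\frac{\sqrt n+n^{1/4}\sqrt\kappa}{\sqrt{1-\lambda_2(W)}}\log\frac\Delta\epsilon\Big)
$$

*component gradients per agent and communication rounds, respectively.*

## 5 Proof Sketch of Theorem 4.1

We treat one epoch first and the momentum step second, assuming (3) throughout. Define

$$
\|\mathbf a\|_\rho^2:=\|\bar a\|^2+\rho^{-2}|\mathbf a|^2 .
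$$

By (2), for every $u\in\mathbb R^d$,

$$
\|\operatorname{Mix}(\mathbf a)-u\|_\rho\le\|\mathbf a-u\|. \tag{8}
$$

The two gradient trackers have the same form, so one lemma serves for both.

**Lemma 5.1.** *If $\mathbf s'=\operatorname{Mix}(\mathbf s+\mathbf g'-\mathbf g)$, then $\bar s'-\bar g'=\bar s-\bar g$ and*

$$
|\mathbf s'|^2+8\rho^2|\mathbf s'-\mathbf g'|^2\le4\rho^2|\mathbf s-\mathbf g|^2+20\rho^2\|\mathbf g'\|^2 .
$$

The next lemma is the proximal gradient inequality. Because of (8), the consensus error of $\mathbf w^t$ leaves no separate term in it. Let $\mathbb E_t$ denote expectation over the batches of step $t$.

**Lemma 5.2.** *For every $u\in\operatorname{dom}\psi$,*

$$
\mathbb E_t\Big[2\eta\big(F(\bar w^{t+1})-F(u)\big)+\|\mathbf w^{t+1}-u\|_\rho^2\Big]
\le\|\mathbf w^t-u\|_\rho^2+\frac p{16}\|\mathbf w^t-\mathbf w^0\|^2+2\eta^2\,\mathbb E_t|\mathbf s^t|^2 .
$$

The sum of these two inequalities telescopes over an epoch.

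**Lemma 5.3.** *Condition on the first $k$ epochs, and write $\mathbf x,\mathbf y,\hat{\mathbf s}$ for $\mathbf x^{k+1},\mathbf y^{k+1},\hat{\mathbf s}^{k+1}$. For every $u\in\operatorname{dom}\psi$,*

$$
\mathbb E\Big[2h\big(F(\bar y)-F(u)\big)+\|\mathbf y-u\|_\rho^2-\tfrac14\|\mathbf y-\mathbf x\|^2\Big]
\le\|\mathbf x-u\|_\rho^2+8\rho^2\eta^2|\hat{\mathbf s}|^2 . \tag{9}
$$

For the outer loop, put

$$
\mathbf g^k=\nabla\mathbf f(\mathbf x^k)-\nabla\mathbf f(x^*),\qquad
D_k=\tau|\mathbf q^k|+|\mathbf y^k|,\qquad
H_k=16\rho^4\eta^2|\hat{\mathbf s}^k-\mathbf g^k|^2,
$$

and define the potential

$$
\Phi_k=(1-\tau)h\big(F(\bar y^k)-F(x^*)\big)+\tau^2\|\bar q^k-x^*\|^2+2D_k^2+H_k . \tag{10}
$$

Taking $u=\tau x^*+(1-\tau)\bar y^k$ in (9) shows that $\Phi_k$ contracts by the factor $1/\theta$ in expectation.

**Lemma 5.4.** *Let $C=\min\{(1-\tau)h\Delta,\ 4R^2\}+2\tau^2R^2$. Then $\mathbb E\Phi_K\le\theta^{-K}C$ for every $K\ge1$.*

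All the bounds in Theorem 4.1 are read off from the first two terms of (10).

## 6 Conclusions and Future Work

The accelerated rate of PMGT-KatyushaX follows from a proximal inequality in a weighted norm, one estimate for gradient tracking, and one contracting potential. The number of gossip rounds per step can be fixed independently of the horizon, and the strong convexity may come entirely from $\psi$. The factor $\sqrt n$ in the communication cost remains. Whether it can be removed, a question raised by Liu and Low (2024), is not addressed here.

## References

Allen-Zhu, Z. 2018. Katyusha X: Simple momentum method for stochastic sum-of-nonconvex optimization. *ICML*, 179–185. Numbering follows arXiv:1802.03866.

Cao, T.; Chen, X.; and Scutari, G. 2025. DCatalyst: A unified accelerated framework for decentralized optimization. arXiv:2501.18114.

Chen, A. I.; and Ozdaglar, A. 2012. A fast distributed proximal-gradient method. arXiv:1210.2289.

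Garber, D.; Hazan, E.; Jin, C.; Kakade, S. M.; Musco, C.; Netrapalli, P.; and Sidford, A. 2016. Faster eigenvector computation via shift-and-invert preconditioning. *ICML*.

Kovalev, D.; Horváth, S.; and Richtárik, P. 2020. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*.

Lei, L.; Ju, C.; Chen, J.; and Jordan, M. I. 2017. Non-convex finite-sum optimization via SCSG methods. *NeurIPS*.

Liu, J.; and Morse, A. S. 2011. Accelerated linear iterations for distributed averaging. *Annual Reviews in Control*, 35(2).

Liu, Z.; and Low, B. K. H. 2024. Decentralized sum-of-nonconvex optimization. *AAAI*, 38(13). arXiv:2402.02356.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Rogozin, A.; Novitskii, A.; and Gasnikov, A. 2023. Decentralized proximal optimization method with consensus procedure. arXiv:2304.03557.

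Tseng, P. 2008. On accelerated proximal gradient methods for convex-concave optimization. Manuscript.

Van Scoy, B.; and Lessard, L. 2019. A distributed optimization algorithm over time-varying graphs with efficient gradient evaluations. arXiv:1905.11982.

Ye, H.; Luo, L.; Zhou, Z.; and Zhang, T. 2023. Multi-consensus decentralized accelerated gradient descent. *JMLR*, 24. arXiv:2005.00797.

Ye, H.; Xiong, W.; and Zhang, T. 2020. PMGT-VR: A decentralized proximal-gradient algorithmic framework with variance reduction. arXiv:2012.15010.

---

# Appendix

Appendix A proves Lemmas 5.1–5.3. Appendix B proves Lemma 5.4, the theorem and the corollary. Appendix C gives the examples mentioned in Remark 4.2 and is not needed for the proof. We repeatedly use the following consequences of (3):

$$
\eta L\le\tfrac12,\qquad \frac{4\eta^2\ell_1\ell_2}{b}\le\frac p{16},\qquad 4\tau^2\le h\sigma,\qquad \rho\le\frac\tau8\le\frac1{16},\qquad \rho^2\eta^2\ell_2^2\le\frac{p\tau^2}{64}. \tag{11}
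$$

Since $\eta\sigma=ph\sigma\ge4p\tau^2$, they give $\rho^2\eta\ell_2^2/\sigma\le1/256$, and therefore

$$
2+3\eta\ell_2^2/\sigma\le\rho^{-2}. \tag{12}
$$

## A Analysis of One Epoch

### A.1 Established Results

Suppose that $0\le\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\le\frac c2\|x-y\|^2$ for all $x,y$. Then $\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le c\,\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle$ (Nesterov 2004, Theorem 2.1.5).

Apply this to $\varphi=f_{i,j}+\frac{\ell_2}2\|\cdot\|^2$ with $c=\ell_1+\ell_2$. For $\gamma_{ij}=\nabla f_{i,j}(x)-\nabla f_{i,j}(y)$, it reads

$$
\|\gamma_{ij}\|^2\le(\ell_1-\ell_2)\langle\gamma_{ij},x-y\rangle+\ell_1\ell_2\|x-y\|^2 .
$$

It follows that

$$
\|\gamma_{ij}\|\le\ell_2\|x-y\|,\qquad \frac1{mn}\sum_{i,j}\|\gamma_{ij}\|^2\le\ell_1\ell_2\|x-y\|^2 . \tag{13}
$$

For the first bound, use Cauchy–Schwarz and solve the quadratic inequality. For the second, average over $i,j$ and use $\ell_1\le\ell_2$ and the convexity of $f$.

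### A.2 Supporting Lemmas

**Proof of Lemma 5.1.** Property (2) gives the identity for the averages and the bound $|\mathbf s'|^2\le2\rho^2(|\mathbf s-\mathbf g|^2+\|\mathbf g'\|^2)$. Since $16\rho^2\le1$,

$$
|\mathbf s'|^2+8\rho^2|\mathbf s'-\mathbf g'|^2\le2|\mathbf s'|^2+16\rho^2\|\mathbf g'\|^2\le4\rho^2|\mathbf s-\mathbf g|^2+20\rho^2\|\mathbf g'\|^2. \qquad\blacksquare
$$

**Proof of Lemma 5.2.** Drop the index $t$. Put $\mathbf x=\mathbf w^0$, $\mathbf a=\mathbf w-\eta\mathbf s$ and $\mathbf z=\operatorname{prox}(\mathbf a)$, so that $\mathbf w^{t+1}=\operatorname{Mix}(\mathbf z)$.

*The gradient error.* The identity in Lemma 5.1, applied to both trackers, gives $\bar s=\frac1m\sum_i\nabla f_i(x_i)+\bar\delta$. Hence $\bar s-\nabla f(\bar w)=\beta+\zeta$, where

$$
\beta=\frac1m\sum_i\big(\nabla f_i(w_i)-\nabla f_i(\bar w)\big),\qquad \zeta=\bar\delta-\mathbb E_t\bar\delta .
$$

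By (13) and the independence of the $mb$ samples,

$$
\|\beta\|\le\ell_2|\mathbf w|,\qquad
\mathbb E_t\|\zeta\|^2\le\frac1{mb}\sum_i\Big[\frac1{mn}\sum_j\|\nabla f_{i,j}(w_i)-\nabla f_{i,j}(x_i)\|^2\Big]\le\frac{\ell_1\ell_2}b\|\mathbf w-\mathbf x\|^2 . \tag{14}
$$

The last step holds because the $i$-th bracket is part of the double sum in (13) for the pair $(w_i,x_i)$.

*The proximal step.* We have $(a_i-z_i)/\eta\in\partial\psi(z_i)$. Average the resulting strong convexity inequalities over $i$, apply Jensen's inequality, and split the inner product:

$$
\begin{aligned}
2\eta\big(\psi(\bar z)-\psi(u)\big)+\eta\sigma_\psi\|\bar z-u\|^2
&\le2\langle\mathbf a-\mathbf z,\mathbf z-u\rangle\\
&=2\langle\bar a-\bar z,\bar z-u\rangle+2\langle\mathbf a-\bar a,\mathbf z-\bar z\rangle-2|\mathbf z|^2\\
&\le2\langle\bar w-\bar z,\bar z-u\rangle-2\eta\langle\bar s,\bar z-u\rangle+|\mathbf a|^2-|\mathbf z|^2\\
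&=\|\bar w-u\|^2-\|\mathbf z-u\|^2-\|\bar z-\bar w\|^2-2\eta\langle\bar s,\bar z-u\rangle+|\mathbf a|^2 .
\end{aligned}
$$

Smoothness and strong convexity of $f$ give

$$
\begin{aligned}
2\eta\big(f(\bar z)-f(u)\big)
&\le2\eta\langle\nabla f(\bar w),\bar z-u\rangle+\tfrac12\|\bar z-\bar w\|^2-\eta\sigma_f\|\bar w-u\|^2\\
&\le2\eta\langle\nabla f(\bar w),\bar z-u\rangle+\tfrac34\|\bar z-\bar w\|^2-\tfrac{\eta\sigma_f}3\|\bar z-u\|^2 .
\end{aligned}
$$

The second line uses $\|\bar z-u\|^2\le3\|\bar w-u\|^2+\frac32\|\bar z-\bar w\|^2$ and $\eta\sigma_f\le\eta L\le\frac12$. Add the two estimates and apply Young's inequality twice:

$$
\begin{aligned}
&2\eta\big(F(\bar z)-F(u)\big)+\|\mathbf z-u\|^2-\|\bar w-u\|^2-|\mathbf a|^2\\
&\qquad\le2\eta\langle\beta+\zeta,u-\bar z\rangle-\tfrac14\|\bar z-\bar w\|^2-\tfrac{\eta\sigma}3\|\bar z-u\|^2\\
&\qquad\le\tfrac{3\eta}\sigma\|\beta\|^2+4\eta^2\|\zeta\|^2+2\eta\langle\zeta,u-\bar w\rangle .
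\end{aligned}
$$

The last term has mean zero, and $|\mathbf a|^2\le2|\mathbf w|^2+2\eta^2|\mathbf s|^2$. By (14) and (11),

$$
\mathbb E_t\Big[2\eta\big(F(\bar z)-F(u)\big)+\|\mathbf z-u\|^2\Big]
\le\|\bar w-u\|^2+\Big(2+\frac{3\eta\ell_2^2}\sigma\Big)|\mathbf w|^2+\frac p{16}\|\mathbf w-\mathbf x\|^2+2\eta^2\mathbb E_t|\mathbf s|^2 .
$$

On the left, $\bar z=\bar w^{t+1}$, and $\|\mathbf z-u\|\ge\|\mathbf w^{t+1}-u\|_\rho$ by (8). On the right, the first two terms sum to at most $\|\mathbf w-u\|_\rho^2$ by (12). $\blacksquare$

**Proof of Lemma 5.3.** Let the inner recursion run for all $t\ge0$, independently of $T$. Each iterate then takes finitely many values. Define

$$
\begin{aligned}
V_t&=\|\mathbf w^t-u\|_\rho^2+8\rho^2\eta^2|\mathbf s^{t-1}-\boldsymbol\delta^{t-1}|^2+\tfrac p4\|\mathbf w^t-\mathbf x\|^2,\\
P_t&=2h\big(F(\bar w^t)-F(u)\big)+\|\mathbf w^t-u\|_\rho^2-\tfrac14\|\mathbf w^t-\mathbf x\|^2 .
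\end{aligned}
$$

The claim is that $\mathbb EP_{T+1}\le V_0$.

By (13), $\|\boldsymbol\delta^t\|\le\ell_2\|\mathbf w^t-\mathbf x\|$. By (11), $40\rho^2\eta^2\ell_2^2\le3p/16$. So Lemma 5.1, multiplied by $2\eta^2$, implies

$$
2\eta^2|\mathbf s^t|^2+8\rho^2\eta^2|\mathbf s^t-\boldsymbol\delta^t|^2\le8\rho^2\eta^2|\mathbf s^{t-1}-\boldsymbol\delta^{t-1}|^2+\tfrac{3p}{16}\|\mathbf w^t-\mathbf x\|^2 .
$$

Combining this with Lemma 5.2 yields

$$
\mathbb E_t\Big[2\eta\big(F(\bar w^{t+1})-F(u)\big)+\|\mathbf w^{t+1}-u\|_\rho^2+8\rho^2\eta^2|\mathbf s^t-\boldsymbol\delta^t|^2\Big]\le V_t .
$$

Since $ph=\eta$, the quantity in brackets is at least $pP_{t+1}+(1-p)V_{t+1}$. Multiply by $(1-p)^t$, take expectations and sum over $t<N$. As $V_N\ge0$,

$$
\sum_{t<N}p(1-p)^t\,\mathbb EP_{t+1}\le V_0 .
$$

The $P_t$ are bounded below by a common constant, because $F\ge F(x^*)$ and $\frac14\|\mathbf w^t-\mathbf x\|^2\le\frac12\|\mathbf w^t-u\|^2+\frac12\|\mathbf x-u\|^2$. We may therefore let $N\to\infty$, which gives $\mathbb EP_{T+1}\le V_0$. $\blacksquare$

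## B Analysis of PMGT-KatyushaX

Translate the problem so that $x^*=0$ and $F(x^*)=0$. Strong convexity and (11) then give

$$
2\tau^2\|v\|^2\le\tfrac{h\sigma}2\|v\|^2\le hF(v)\qquad\text{for all }v\in\mathbb R^d. \tag{15}
$$

### B.1 The Outer Loop

**Proof of Lemma 5.4.** Keep the conditioning and notation of Lemma 5.3. Put $e=\bar y-\bar x$ and $r=\bar q^k+e/(2\tau)$. Step 1 of the algorithm gives $|\mathbf x|\le\rho D_k$.

Let $Z=\frac12(P_{T+1}-V_0)$, so that $\mathbb EZ\le0$. Split the norms in $Z$ into averages and consensus errors. The consensus errors of $\mathbf x$ and $\mathbf y$ contribute

$$
\tfrac12\rho^{-2}\big(|\mathbf y|^2-|\mathbf x|^2\big)-\tfrac18|\mathbf y-\mathbf x|^2\ \ge\ 20|\mathbf y|^2-\rho^{-2}|\mathbf x|^2\ \ge\ 20|\mathbf y|^2-D_k^2 .
$$

Hence

$$
Z\ge h\big(F(\bar y)-F(u)\big)+\langle e,\bar x-u\rangle+\tfrac38\|e\|^2+20|\mathbf y|^2-D_k^2-4\rho^2\eta^2|\hat{\mathbf s}|^2 .
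$$

*The comparison point.* Suppose that $F(\bar y^k)<\infty$. This always holds for $k\ge1$, since $\bar y^k$ is an average of proximal points. Take $u=(1-\tau)\bar y^k$. Then $F(u)\le(1-\tau)F(\bar y^k)$ and $\bar x-u=\tau\bar q^k$. Completing the square,

$$
\langle e,\tau\bar q^k\rangle+\tfrac14\|e\|^2=\tau^2\|r\|^2-\tau^2\|\bar q^k\|^2 .
$$

With $G=(1-\tau)hF(\bar y^k)$, we obtain

$$
Z+G+\tau^2\|\bar q^k\|^2+D_k^2\ \ge\ hF(\bar y)+\tau^2\|r\|^2+20|\mathbf y|^2+\Big(\tfrac1{16}\|e\|^2-4\rho^2\eta^2|\hat{\mathbf s}|^2\Big), \tag{16}
$$

with $\frac1{16}\|e\|^2$ to spare.

For $k=0$ we may also take $u=0$. Then $F(u)=0$, and the inner product gains the term $(1-\tau)\langle e,x^0\rangle\ge-\frac1{16}\|e\|^2-4R^2$. So for $k=0$, inequality (16) also holds with $G=4R^2$.

We now bound the last three terms on the right of (16), for every outcome of the epoch.

*Momentum.* By Step 6, $\bar q^{k+1}=(r+\frac\tau2\bar y)/\theta$ is a convex combination of $r$ and $\bar y$. Thus

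$$
\tau^2\|r\|^2\ge\theta\tau^2\|\bar q^{k+1}\|^2-\tfrac{\tau^3}2\|\bar y\|^2 . \tag{17}
$$

*Consensus.* Step 6 also gives $\tau|\mathbf q^{k+1}|\le\rho(\tau|\mathbf q^k|+|\mathbf x|+|\mathbf y|)$, so $D_{k+1}\le2|\mathbf y|+2\rho D_k$. Since $\theta\le5/4$,

$$
20|\mathbf y|^2\ge2\theta D_{k+1}^2-20\rho^2D_k^2 . \tag{18}
$$

*Tracking.* Step 2 reads $\hat{\mathbf s}=\operatorname{Mix}(\hat{\mathbf s}^k+\mathbf g^{k+1}-\mathbf g^k)$, and $\|\mathbf g^{k+1}\|\le\ell_2\|\mathbf x\|$ by (13). Lemma 5.1, multiplied by $4\rho^2\eta^2$, and (11) give

$$
4\rho^2\eta^2|\hat{\mathbf s}|^2+2H_{k+1}\le H_k+80\rho^4\eta^2\ell_2^2\|\mathbf x\|^2\le H_k+\tfrac{\tau^3}4\|\mathbf x\|^2 .
$$

As $\|\mathbf x\|^2\le2\|e\|^2+2\|\bar y\|^2+\rho^2D_k^2$ and $\tau\le\frac12$,

$$
\tfrac1{16}\|e\|^2-4\rho^2\eta^2|\hat{\mathbf s}|^2\ge\theta H_{k+1}-H_k-\tfrac{\tau^3}2\|\bar y\|^2-\rho^2D_k^2 . \tag{19}
$$

Insert (17)–(19) into (16). We have $1+21\rho^2\le2$, and by (15),

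$$
hF(\bar y)-\tau^3\|\bar y\|^2\ge(1-\tfrac\tau2)hF(\bar y)\ge\theta(1-\tau)hF(\bar y).
$$

Therefore

$$
\theta\,\Phi_{k+1}\le Z+G+\tau^2\|\bar q^k\|^2+2D_k^2+H_k .
$$

For $k\ge1$ the right side is $Z+\Phi_k$, so $\theta\,\mathbb E\Phi_{k+1}\le\mathbb E\Phi_k$. For $k=0$ we have $D_0=0$ and $|\hat{\mathbf s}^0|=0$, so $H_0\le16\rho^4\eta^2\ell_2^2R^2\le\tau^2R^2$. The better of the two choices of $u$ then gives $\theta\,\mathbb E\Phi_1\le C$. $\blacksquare$

### B.2 Proof of Theorem 4.1

By (15), $2\tau^2R^2\le h\Delta$, so $C\le(2-\tau)h\Delta$. Also $C\le\frac92R^2$. Lemma 5.4 and (10) give

$$
\mathbb EF(\bar y^K)\le\frac{2-\tau}{1-\tau}\,\theta^{-K}\Delta\le3\theta^{-K}\Delta,\qquad
\mathbb E\|\bar q^K\|^2\le\frac{5R^2}{\tau^2}\,\theta^{-K}.
$$

These are (4) and the second bound in (5).

Next, Step 1, convexity and (15) give

$$
2\tau^2\|\bar x^K\|^2\le2\tau^3\|\bar q^{K-1}\|^2+(1-\tau)hF(\bar y^{K-1})\le\Phi_{K-1}.
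$$

Thus $\mathbb E\|\bar x^K\|^2\le\theta^{1-K}C/(2\tau^2)$ for $K\ge2$. The same bound holds for $K=1$, because $\bar x^1=x^0$. If $\tau=\frac12$, then $C/(2\tau^2)\le9R^2$. Otherwise $4\tau^2=h\sigma$, and

$$
\frac C{2\tau^2}\le R^2+\frac2\sigma\min\{\Delta,\,4R^2/h\}.
$$

Since $\theta\le5/4$, the first bound in (5) follows in both cases.

Finally, if $\sigma\le L$, then $5/\tau^2\le1750L/(\sigma\tau^4)$, which gives (6). Under the additional condition, the first numerator in (5) is at most $(12+96)LR^2/\sigma$, which gives (7). $\blacksquare$

### B.3 Proof of Corollary 4.4

The stated choices give $t_0=\Theta(\sqrt n)$ and $h\sigma\ge\sqrt n/(8\kappa)$, so $1/\tau=\mathcal O(1+\sqrt\kappa\,n^{-1/4})$. By (4), $K=\mathcal O(\tau^{-1}\log(\Delta/\epsilon))$ epochs suffice. In expectation, an epoch uses $\mathcal O(n+bt_0)=\mathcal O(n)$ component gradients per agent and $2t_0+3$ calls to $\operatorname{Mix}$. The cost of each call is given in Remark 4.3. $\blacksquare$

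## C The Side Conditions in (6) and (7)

Both examples have $d=n=b=1$, $\ell_1=\ell_2=\sigma=1$, $x^0=1$ and $x^*=0$. All agents are identical, so mixing has no effect, and an epoch is a single proximal gradient step.

**Both bounds can fail when $\sigma\gg L$.** Take $f_{i,1}=0$, $\psi(x)=x^2/2$ and $\eta=1/8$. Every $L\in(0,4]$ is admissible, and the iterates do not depend on $L$. We have $\bar x^1=1$, $\bar y^1=8/9$ and $\bar q^1>0$. The right sides of (6) and (7) tend to zero with $L$, so both bounds fail at $K=1$ for small $L$.

**Bound (7) can fail even when $\sigma=L$.** Take $f_{i,1}(x)=x^2/2$, $L=1$ and $\psi(x)=\max\{x,0\}/\eta$, with $\eta\le1/8$ and $\tau=\sqrt\eta/2$. The proximal map does not depend on $\eta$, and $\operatorname{prox}(a)=\min\{a,0\}$ for $a\le1$. In the variables $x^k$, $y^k$ and $Q^k=\tau q^k$, the recursion is continuous in $\eta$. As $\eta\to0$ it becomes

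$$
x^{k+1}=Q^k+y^k,\qquad y^{k+1}=\operatorname{prox}(x^{k+1}),\qquad Q^{k+1}=Q^k+\tfrac12(y^{k+1}-x^{k+1}),
$$

with $y^0=1$ and $Q^0=0$. This gives $y^1=0$ and $Q^1=-\frac12$, and then $x^k=y^k=-(k-1)/2$ for $k\ge2$. At $K=25$, the left side of (7) tends to $144$, while the right side is at most $128$. Hence (7) fails for all sufficiently small $\eta$. Bounds (4) and (5) hold in both examples.
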